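# Minimax-Optimal Online Tracking for Koopman-Linearizable Systems without Offline Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online tracking over $T$ steps with $W$-step target predictions, for unknown dynamics that have a Koopman linear embedding. Pai, Shang, Qian and Zheng bounded the dynamic regret of a data-driven predictive controller by $\mathcal O(W^2\lambda_\infty^{2W}T)$. They assumed exciting offline data, a bound on the lifted dimension, stabilizability, detectability and a large $W$. We give an algorithm that needs no offline data and no bound on the dimension. For every $W\ge1$, its regret exceeds by at most a constant the minimax regret of controllers that know the system. This holds under a growth condition weaker than stabilizability, whose threshold is sharp. We also show that, up to a boundary term, the minimax regret of each system lies between $\frac2\pi\sigma_W^2(T-W)$ and $\sigma_W^2(T-W)$, where $\sigma_W$ is an explicit Hankel norm. The resulting decay exponent in $W$ is more than twice that of the earlier bound.

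## 1. Introduction

In online tracking, an agent steers a system toward a moving target of which it sees only the next $W$ positions. Its dynamic regret is its excess cost over the best input sequence in hindsight. When the dynamics are unknown, this regret has two sources: the unseen targets and the missing model. We quantify both for nonlinear systems that become linear after a finite-dimensional lifting.

Pai et al. (2026, Theorem 5.1) proved the first regret bound for this class. They showed that model predictive control (MPC) built from offline data has regret $\mathcal O(W^2\lambda_\infty^{2W}T)$. Here $\lambda_\infty\ge\frac12(1+\rho(A_{\mathrm{cl},\infty}))$, and $A_{\mathrm{cl},\infty}$ is the optimal closed-loop matrix of the lifted system. This matrix retains every uncontrollable lifted mode, so $\lambda_\infty$ can be close to one even when tracking is easy. Their paper gives no lower bound, and it lists weaker data requirements as a future direction.

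**Our contributions.** We improve that theorem in three ways.

1. *No offline data.* Algorithm 1 starts with no information about the system. For every $W\ge 1$, it attains the known-model minimax regret up to an additive constant (Theorem 5.1). Detectability is not needed, and stabilizability is relaxed to a growth condition with a sharp threshold (Proposition 5.2).
2. *The optimal regret of each system.* We determine the minimax regret per step within the universal factor $\pi/2$ (Theorem 5.2). We determine it exactly when the input–output map has order one, as in both Koopman-linearizable examples of Pai et al.
3. *A sharp bound for the earlier controller.* Its regret is $\mathcal O(W^{2(m-1)}\rho_\star^{2W}T)$, where $\rho_\star<\lambda_\infty^2$ and $m$ is the size of a Jordan block (Theorem 5.3).

**Related works.** Three lines of research are closest to ours.

(i) **Online control with predictions.** Regret that decays exponentially in $W$ is known for linear systems with a given model (Li et al., 2019; Yu et al., 2020; Lin et al., 2021). Yu et al. prove the bound $\mathcal O(\|A_{\mathrm{cl},\infty}^k\|^2T+1)$ for $k$ predictions, and they show that some system attains it. On a Koopman embedding, this bound still depends on the uncontrollable modes. Our rate does not, and our lower bound holds for each system.

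(ii) **Regret-optimal control.** For known linear systems and disturbances of bounded energy, Sabag et al. (2021) reduce regret minimization to a Nehari problem, whose value is a Hankel norm. Our linear forecaster applies their idea. Liu and Seiler (2026) show that the optimal regret vanishes as the preview grows. For pointwise bounded disturbances, Didier et al. (2022) obtain a $2/\pi$ guarantee for a semidefinite program by bounding the worst case of each linear controller. Our lower bound also rests on Gaussian sign rounding (Nesterov, 1998). We apply it to a causal process, so that a single distribution of targets is hard for all policies, including nonlinear ones.

(iii) **Data-driven and adaptive control.** Shang et al. (2024) extend Willems' fundamental lemma to Koopman embeddings. We replace their excitation condition by rank-increasing inputs, an idea of van Waarde (2021); see also Camlibel et al. (2024). Vanishing excitation and expanding truncations are classical tools (Chen and Guo, 1991).

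Section 2 states the problem, and Section 3 reduces it to a minimal linear model. Section 4 gives the algorithm and Section 5 its guarantees. Section 6 works out an example, and Section 7 concludes. The appendices contain the full proofs.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\|x\|_P^2=x^\top Px$, and $\rho(\cdot)$ for the spectral radius. The vector $x_{s:t}$ stacks $x_s,\dots,x_t$, and $[t]=\{1,\dots,t\}$. The constant $c$ may change between occurrences. Both $c$ and the constants in $\mathcal O(\cdot)$ may depend on the system, its initial state and the cost weights. They never depend on $T$, $W$, time indices or targets.

## 2. Problem Setup

The system $z_{t+1}=f(z_t,u_t)$, with $z_t\in\mathbb R^{n_z}$ and $u_t\in\mathbb R^{n_u}$, starts from a fixed $z_1$. The targets $\mathbf r=r_{1:T}$ are arbitrary subject to $\|r_t\|\le1$. Let $1\le W\le T$ and $N:=T-W$. At time $t$, the agent has seen $z_{1:t}$ and the targets up to time $t+W-1$, and it chooses $u_t$. For known weights $Q_z\succeq0$ and $R\succ0$, its cost is
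$$J_T(\mathbf u;\mathbf r)=\sum_{t=1}^T\|z_t-r_t\|_{Q_z}^2+\|u_t\|_R^2 .$$
As in Pai et al. (2026), measurements and arithmetic are exact.

**Dynamic regret.** For a policy $\pi$ that generates $\mathbf u$, define
$$\mathrm{Reg}_T(\pi)=J_T(\mathbf u;\mathbf r)-\min_{\mathbf u'}J_T(\mathbf u';\mathbf r),\qquad \mathrm{Reg}^\star_{T,W}=\inf_\pi\sup_{\mathbf r}\mathbb E\,\mathrm{Reg}_T(\pi).$$
The infimum ranges over all policies, including randomized ones and those designed with knowledge of $f$.

**Assumption 2.1 (Koopman-linearizable dynamics).** There are a map $\psi:\mathbb R^{n_z}\to\mathbb R^{n_x}$ and matrices $A,B,C$ such that $\psi(f(z,u))=A\psi(z)+Bu$ and $z=C\psi(z)$ for all $z,u$.

This is assumed throughout. The agent knows none of $\psi,A,B,C,n_x$. Put $S:=Q_z^{1/2}$ and $y_t:=Sz_t$.

**Definition 2.1 (Growth rate).** A number $\mu\ge1$ is *admissible* if some trajectory $(\bar u_t,\bar z_t)_{t\ge1}$ of $f$ from $z_1$ satisfies $\|\bar u_t\|+\|S\bar z_t\|=\mathcal O(\mu^t)$.

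Every $\mu>\max\{1,\rho(A)\}$ is admissible, by taking $\bar u=0$. If $(A,B)$ is stabilizable, then $\mu=1$ is admissible. The agent need not know $\mu$ or the trajectory.

## 3. From the Koopman Embedding to a Minimal Model

### 3.1 Equivalence with a minimal realization

Assumption 2.1 gives
$$y_t=d_t+\sum_{s<t}M_{t-s}u_s,\qquad d_t:=SCA^{t-1}\psi(z_1),\quad M_k:=SCA^{k-1}B. \tag{1}$$
We call $(d,M)$ the *response* of the system. We exclude the case $M\equiv0$, in which $u=0$ is optimal for all targets.

Fix a controllable and observable realization $M_k=C_oA_o^{k-1}B_o$, of order $n_o\le n_x$. Let $\xi_1=0$ and $\xi_{t+1}=A_o\xi_t+B_ou_t$. Then
$$J_T(\mathbf u;\mathbf r)=\sum_{t=1}^T\|C_o\xi_t+d_t-Sr_t\|^2+\|u_t\|_R^2. \tag{2}$$
The uncontrollable lifted modes now appear only in $d$, which the adversary cannot influence.

### 3.2 Optimal offline policy

**Definition 3.1 (Riccati recursion).** Set $P_{T+1}=0$ and, for $t\in[T]$,
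$$\Sigma_t=R+B_o^\top P_{t+1}B_o,\qquad K_t=\Sigma_t^{-1}B_o^\top P_{t+1}A_o,$$
$$F_t=A_o-B_oK_t,\qquad P_t=C_o^\top C_o+A_o^\top P_{t+1}F_t .$$
Let $\Phi_{s,t}=F_{s-1}\cdots F_t$ for $s>t$, and $\Phi_{t,t}=I$. Let $P,\Sigma,K,F$ be the stabilizing stationary solution of these equations.

By minimality, this solution exists and satisfies $P\succ0$, $0\preceq P_t\preceq P$ and $\rho_\star:=\rho(F)<1$ (Zhou et al., 1996). For $s>t$ and $k\geq 1$, define
$$H_{t,s}=\Sigma_t^{-1/2}B_o^\top\Phi_{s,t+1}^\top C_o^\top,\qquad G_k=\Sigma^{-1/2}B_o^\top(F^\top)^{k-1}C_o^\top S .$$
The next lemma is standard (cf. Foster and Simchowitz, 2020). Appendix A derives it.

**Lemma 3.1.** *The optimal offline action at time $t$ and state $\xi$ is*
$$\pi_t^*(\xi)=-K_t\xi+\Sigma_t^{-1/2}\sum_{s=t+1}^TH_{t,s}(Sr_s-d_s).$$
*Every policy satisfies $\mathrm{Reg}_T=\sum_{t=1}^T\|u_t-\pi_t^*(\xi_t)\|_{\Sigma_t}^2$.*

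Let $u_t^\circ$ be the value of $\pi_t^*(\xi_t)$ when the unseen targets $r_{t+W:T}$ are replaced by zero. Then
$$\mathrm{Reg}_T=\sum_{t=1}^T\big\|\Sigma_t^{1/2}(u_t-u_t^\circ)-h_t\big\|^2,\qquad h_t:=\sum_{s=t+W}^TH_{t,s}Sr_s. \tag{3}$$
The vector $h_t$ does not depend on the inputs, and it vanishes for $t>N$.

## 4. Predictive Tracking by Forecasting the Unseen Targets

### 4.1 Known dynamics

Let $\mathcal B\subset\mathbb R^{n_u}$ be the closed ball about the origin of radius
$$b:=\sum_{k\ge W}\|G_k\|+\max_{t}\sum_{s=t+W}^T\|H_{t,s}S\| .$$
It contains every $h_t$. A *forecaster* is a deterministic rule that chooses $q_t\in\mathcal B$ from $r_{1:t+W-1}$, with $q_t=0$ for $t>N$. It prescribes the action
$$a_t:=u_t^\circ+\Sigma_t^{-1/2}q_t. \tag{4}$$
By (3), the policy $u_t=a_t$ has regret $\sum_{t\le N}\|q_t-h_t\|^2$, which we call the *loss* of the forecaster.

Conversely, any policy defines $q_t=\Sigma_t^{1/2}(u_t-u_t^\circ)$ as a function of the revealed targets and its random seed. Project $q_t$ onto $\mathcal B$, set it to zero for $t>N$, and average it over the seed. None of these steps increases the expected value of (3). Hence
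$$\mathrm{Reg}^\star_{T,W}=\inf_{\text{forecasters}}\ \sup_{\mathbf r}\ \sum_{t=1}^N\|q_t-h_t\|^2. \tag{5}$$

We use two forecasters.

- **Linear forecaster.** Let $\mathcal G$ be the $N\times N$ block matrix with blocks $\mathcal G_{t,j}=G_{W+j-t}$ for $j\ge t$, and zero otherwise. Let $\mathcal L$ minimize $\|\mathcal G-\mathcal L\|$ over strictly block lower triangular matrices, which is a semidefinite program. Take $q_t$ to be the projection of $(\mathcal L\,r_{W+1:T})_t$ onto $\mathcal B$.
- **Minimax forecaster.** Take any forecaster whose worst-case loss is within $1$ of (5). We make no claim about its computational cost.

Both depend on the system only through $M$. We fix one choice of each for every $M$.

### 4.2 Unknown dynamics and no offline data

**Model fit.** At time $t$, find the smallest $k\ge1$ for which some scalars $\alpha_i$ and matrices $\Theta_i$ satisfy
$$y_s=\sum_{i=1}^k(\alpha_iy_{s-i}+\Theta_iu_{s-i})\qquad\text{for all }k<s\le t, \tag{6}$$
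and take any solution. These equations are linear, and $k=t$ is always feasible.

Let $\nu$ be the one-step delay, acting on sequences that vanish at times $s\le0$. Put $\alpha(\nu)=1-\sum_i\alpha_i\nu^i$ and $\Theta(\nu)=\sum_i\Theta_i\nu^i$. We identify $M$ with the power series $\sum_kM_k\nu^k$, so that (1) reads $y=d+Mu$. The fitted response is defined by
$$\hat M=\Theta/\alpha,\qquad \hat d_s=(y-\hat Mu)_s\ \ (s\le k),\qquad(\alpha\hat d)_s=0\ \ (s>k). \tag{7}$$

**Exciting inputs.** For $L\in[t]$, define
$$\mathcal W_{t,L}=\operatorname{span}\{u_{j:j+L-1}:1\le j\le t-L\},\qquad\mathcal A_{t,L}=\{u:(u_{t-L+1:t-1},u)\in\mathcal W_{t,L}\}.$$
Call $u$ *exciting* at time $t$ if it avoids every $\mathcal A_{t,L}$ that is not all of $\mathbb R^{n_u}$. This excludes at most $t$ proper affine subspaces, so exciting inputs are dense.

> **Algorithm 1: Predictive Tracking without Offline Data**
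>
> For $t=1,\dots,T$:
> 1. Observe $z_t$ and the targets up to time $t+W-1$.
> 2. Compute $(\hat d,\hat M)$ from (6) and (7).
> 3. Compute the action $\hat a_t$ that (4) prescribes for this response, given the actual past inputs and the revealed targets. If $\hat M\equiv0$, set $\hat a_t=0$.
> 4. Project $\hat a_t$ onto the ball about the origin of radius $t!$.
> 5. Apply an exciting input $u_t$ within distance $2^{-t}$ of this projection.

Step 4 limits the harm done by an incorrect early model. Step 5 excites all window lengths at once, so no bound on $n_x$ is required.

## 5. Performance Guarantees

### 5.1 Dynamic regret bounds

The bounds involve two quantities:
$$\sigma_W:=\|\mathcal H_W\|\ \text{ with }\ \mathcal H_W:=[G_{W+i+j}]_{i,j\ge0},\qquad\delta_W:=\|F^{W-1}\|.$$
Let $m$ be the largest size of a Jordan block of $F$ whose eigenvalue has modulus $\rho_\star$. If $\rho_\star>0$, then $\delta_W\asymp W^{m-1}\rho_\star^W$. If $\rho_\star=0$, then $\delta_W=0$ for $W>n_o$. Call the system *regular* if $(SC_o,F)$ is observable.

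**Proposition 5.1.** *Let $\Gamma$ and $Y$ solve $\Gamma=F\Gamma F^\top+B_o\Sigma^{-1}B_o^\top$ and $Y=F^\top YF+C_o^\top Q_zC_o$.*

*(i) We have $\sigma_W=\|Y^{1/2}F^{W-1}\Gamma^{1/2}\|\le c\,\delta_W$. For a regular system, $\sigma_W\asymp\delta_W$.*

*(ii) The system is regular if $Q_z\succ0$ or if $\rho(A_o)\le1$.*

*(iii) If $(A,B)$ is stabilizable and $(SC,A)$ is detectable, then $\rho_\star\le\rho(A_{\mathrm{cl},\infty})<\lambda_\infty^2$.*

Our main result is the following.

**Theorem 5.1 (Dynamic regret without offline data).** *Let $\mu$ be admissible with $\mu\rho_\star<1$. For all $1\le W\le T$ and all targets, Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le\sigma_W^2(T-W)+c\qquad\text{with the linear forecaster,}$$
$$\mathrm{Reg}_T\le\mathrm{Reg}^\star_{T,W}+c\qquad\text{with the minimax forecaster.}$$
*If $\mu$ is admissible and $\mu\rho_\star\ge1$, both bounds hold with $c$ replaced by $(\mu\rho_\star)^{2T}e^{o(T)}$.*

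Every system covered by Pai et al. falls in the first case, with $\mu=1$. The bounds hold for each target sequence, so they also hold against adaptive adversaries. The next theorem evaluates the benchmark and needs no growth condition.

**Theorem 5.2 (Minimax regret).** *For all $1\le W\le T$,*
$$\tfrac2\pi\,\sigma_W^2(T-W)-c\,\delta_W^2\ \le\ \mathrm{Reg}^\star_{T,W}\ \le\ \sigma_W^2(T-W)+c\,\delta_W^2 .$$
*The policy (4) with the linear forecaster satisfies the upper bound. If $n_o=1$, the factor $2/\pi$ can be replaced by $1$. It can be replaced by $1-o(1)$ as $W\to\infty$ if the system is regular and $F$ has a nonzero real eigenvalue that exceeds all its other eigenvalues in modulus.*

For a regular system with $\rho_\star>0$, regret bounded in $T$ is therefore possible exactly when
$$W\ge\frac{\log T+2(m-1)\log\log T}{2\log(1/\rho_\star)}-\mathcal O(1).$$

We next return to the controller $\pi^{\rm MPC}$ of Pai et al. For $t\le N$, it applies the first input of the optimal $W$-stage plan with no terminal cost. Afterwards it acts optimally. Under their data assumptions, their data-driven controller produces exactly these inputs (their Corollary 4.2). Let $K^{(W)}$ be the gain $K_1$ of Definition 3.1 for the horizon $T=W$.

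**Theorem 5.3 (Sharp rate for MPC).** *Let $\mu=1$ be admissible. The matrix $A_o-B_oK^{(W)}$ is stable for all large $W$. Whenever it is stable,*
$$\mathrm{Reg}_T(\pi^{\rm MPC})\le c\,\delta_W^2\,(T-W).$$

By Theorem 5.2, this order is optimal for every regular system once $T-W\ge c$.

Finally, the additive terms in Theorem 5.1 are necessary. Write $z=(z^{(1)},z^{(2)})$. For $\mu\ge1$, consider the two systems
$$f_\pm(z,u)=\big(\sqrt\mu\,z^{(1)},\ 0.9z^{(2)}\pm(z^{(1)})^2+u\big),$$
with $z_1=(1,0)$, $Q_z=\operatorname{diag}(0,1)$ and $R=1$. Both have the lifting $(z^{(1)},z^{(2)},(z^{(1)})^2)$, and $\mu$ is admissible for both.

**Proposition 5.2 (Cost of the missing model).** *Let $T\ge2$, let $W$ be arbitrary, and let $\mathbf r=0$. Any policy that is not told the sign has, on one of the two systems,*
$$\mathbb E\,\mathrm{Reg}_T\ge\Sigma^{-1}\Big(\sum_{j=0}^{T-2}(\mu\rho_\star)^j\Big)^2.$$

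Thus the constant in Theorem 5.1 cannot be dropped, even for $W=T$. The excess regret is at least of order $T^2$ when $\mu\rho_\star=1$, and at least of order $(\mu\rho_\star)^{2T}$ when $\mu\rho_\star>1$.

### 5.2 Dynamic regret analysis

The analysis rests on four lemmas, proved in Appendix C. The first replaces $h_t$ by a time-invariant filter of the targets.

**Lemma 5.1 (Boundary effects).** *We have $b\le c\,\delta_W$. Extend the targets beyond $T$ in any way with $\|r_s\|\le1$, and let $g_t=\sum_{k\ge W}G_kr_{t+k}$. For all $q_1,\dots,q_N\in\mathcal B$,*
$$\Big|\sum_{t=1}^N\|q_t-h_t\|^2-\sum_{t=1}^N\|q_t-g_t\|^2\Big|\le c\,\delta_W^2 .$$

The next two lemmas bound the error of forecasting $g_t$.

**Lemma 5.2 (Upper bound).** *If the targets are extended by zero, the linear forecaster satisfies $\sum_{t\le N}\|q_t-g_t\|^2\le\sigma_W^2N$.*

**Lemma 5.3 (Lower bound).** *There is a random target sequence with $\|r_s\|\le1$ for which every forecaster has $\mathbb E\|q_t-g_t\|^2\ge\frac2\pi\sigma_W^2$ for all $t\le N$. In the two special cases of Theorem 5.2, the factor improves to $1$ and to $1-o(1)$, respectively.*

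Theorem 5.2 follows from (5) and Lemmas 5.1–5.3, since a supremum over targets is at least an expectation. The last lemma shows that learning ends after a fixed number of steps.

**Lemma 5.4 (Exact identification).** *Under Algorithm 1, $(\hat d,\hat M)=(d,M)$ at every time $t\ge t_0:=2n_x(n_u+1)$.*

From time $t_0$ on, the prescribed actions grow at most geometrically in $t$, so the projection in Step 4 eventually becomes inactive. The remaining perturbations are summable. Appendix C.5 turns these observations into a proof of Theorem 5.1.

## 6. A Numerical Example

Pai et al. test their controller on
$$f(z,u)=\big(0.99z^{(1)},\ 0.9z^{(2)}+(z^{(1)})^2+(z^{(1)})^3+(z^{(1)})^4+u\big),\qquad Q_z=\operatorname{diag}(0,1).$$
We evaluate our formulas for $R=1$. Here $n_o=1$, and $P$ solves $P^2-0.81P-1=0$. Hence $\Sigma=1+P\approx2.484$ and $F=0.9/\Sigma\approx0.3623$. By Theorem 5.2,
$$\lim_{T\to\infty}\frac{\mathrm{Reg}^\star_{T,W}}{T}=\sigma_W^2=\frac{F^{2(W-1)}}{\Sigma(1-F^2)^2}\approx0.533\cdot0.1313^{\,W-1}.$$
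Algorithm 1 with the linear forecaster attains this limit for every $W$.

In contrast, the uncontrollable mode $0.99$ forces $\lambda_\infty\ge0.995$. The true decay exponent is thus more than $200$ times the earlier one. For $T=10^6$, the choice $W=8$ gives $\sigma_W^2T\le1$, whereas $\lambda_\infty^{2W}T\le1$ requires $W>1378$.

If $0.99$ is replaced by any number in $[1,1.28]$, the embedding is no longer stabilizable. The first case of Theorem 5.1 still applies, with the same $\sigma_W$, because $1.28^4\rho_\star<1$.

## 7. Conclusion

For Koopman-linearizable systems, the regret due to unseen targets is governed by a Hankel norm of the minimal input–output model. Below the threshold $\mu\rho_\star=1$, not knowing the dynamics adds only a constant. That constant can be very large, and the identification step relies on exact measurements. It remains open to treat noisy data, and to find the exact leading constant of $\mathrm{Reg}^\star_{T,W}$ in closed form for all systems.

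## Appendix A. The Optimal Noncausal Policy

**Proof of Lemma 3.1.** Set $p_{T+1}=0$ and $p_t=C_o^\top(Sr_t-d_t)+F_t^\top p_{t+1}$, so that
$$p_t=\sum_{s=t}^T\Phi_{s,t}^\top C_o^\top(Sr_s-d_s). \tag{8}$$
We claim that the optimal cost-to-go of (2) is $V_t(\xi)=\xi^\top P_t\xi-2p_t^\top\xi+\text{const}$. This holds for $V_{T+1}=0$.

Suppose it holds at $t+1$, and let $\ell_t$ be the stage cost in (2). The function $u\mapsto\ell_t(\xi,u)+V_{t+1}(A_o\xi+B_ou)$ is quadratic with leading term $u^\top\Sigma_tu$. Its minimizer is
$$\pi_t^*(\xi)=-K_t\xi+\Sigma_t^{-1}B_o^\top p_{t+1}. \tag{9}$$
Substituting (9) proves the claim at $t$. Equations (8) and (9) give the stated policy. Moreover,
$$\ell_t(\xi_t,u_t)+V_{t+1}(\xi_{t+1})-V_t(\xi_t)=\|u_t-\pi_t^*(\xi_t)\|_{\Sigma_t}^2 .$$
Summing over $t$ proves the regret identity. ∎

## Appendix B. Structural Properties of the Minimal Model

Fix $\theta\in(\rho_\star,1)$, so that $\|F^k\|\le c\theta^k$. Constants may depend on $\theta$.

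### B.1 Transition matrices

Identity (11) below is a form of the Floquet-type representation of Del Moral and Horton (2021). We include a proof.

**Lemma B.1.** *For $1\le t\le s\le T+1$,*
$$\|\Phi_{s,t}\|\le c\|F^{s-t}\|,\qquad\|P-P_s\|\le c\theta^{T-s},\qquad\|\Phi_{s,t}-F^{s-t}\|\le c\theta^{T-s}\|F^{s-t}\|.$$

*Proof.* Let $E_t=P-P_t$. The definitions give $RK_t=B_o^\top P_{t+1}F_t$ and $RK=B_o^\top PF$. Hence
$$\Sigma(K-K_t)=B_o^\top PF_t-RK_t=B_o^\top E_{t+1}F_t.$$
They also give
$$E_t=F^\top P(F_t+B_oK_t)-(F+B_oK)^\top P_{t+1}F_t,$$
in which the two terms equal to $K^\top RK_t$ cancel. Therefore
$$F_t=F+B_o\Sigma^{-1}B_o^\top E_{t+1}F_t,\qquad E_t=F^\top E_{t+1}F_t. \tag{10}$$
For $t\le j<s$, these identities imply
$$\Phi_{j+1,t}=F\Phi_{j,t}+B_o\Sigma^{-1}B_o^\top(F^\top)^{s-j-1}E_s\Phi_{s,t}.$$
Solving this recursion yields
$$\Phi_{s,t}=F^{s-t}+\Gamma_{s-t}E_s\Phi_{s,t},\qquad\Gamma_k:=\sum_{j=0}^{k-1}F^jB_o\Sigma^{-1}B_o^\top(F^\top)^j. \tag{11}$$

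We next show that $I-\Gamma_kE_s$ has a uniformly bounded inverse. Consider the minimal model at rest for times $j\le0$, and drive it by $u_j=-K\xi_j+\Sigma^{-1/2}v_j$ for $0\le j<k$. Completing the square in the stationary Riccati equation gives
$$\|\xi_k\|_P^2+\sum_{j<k}\big(\|C_o\xi_j\|^2+\|u_j\|_R^2\big)=\sum_{j=0}^{k-1}\|v_j\|^2 .$$
By observability, $\xi_k$ is a fixed linear function of the previous $n_o$ inputs and outputs. So $\|\xi_k\|_P^2$ is at most $c_0$ times the sum on the left, with $c_0$ independent of $k$. The map $v\mapsto P^{1/2}\xi_k$ therefore has squared norm
$$\|P^{1/2}\Gamma_kP^{1/2}\|\le c_0/(1+c_0)<1 .$$
Since $0\preceq E_s\preceq P$, the matrix $P^{1/2}\Gamma_kE_sP^{-1/2}$ obeys the same bound. Hence $\|(I-\Gamma_kE_s)^{-1}\|\le c$.

The first claim now follows from (11). By (10), $E_s=(F^\top)^{T+1-s}P\,\Phi_{T+1,s}$, which gives the second. Inserting both into (11) gives the third. ∎

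### B.2 Size of the optimal action

Fix an admissible $\mu$ and its trajectory $(\bar u,\bar z)$. Let $\bar\xi_t$ be the state of the minimal model under $\bar u$, and put $D:=\sum_{j=0}^T(\mu\theta)^j$.

**Lemma B.2.** *For all targets, $p_t=P_t\bar\xi_t+\mathcal O(D\mu^t)$ and $\pi_t^*(\xi)=-K_t(\xi-\bar\xi_t)+\mathcal O(D\mu^t)$, uniformly in $\xi$.*

*Proof.* We have $d_s=S\bar z_s-C_o\bar\xi_s$. The transposed Riccati recursion gives
$$C_o^\top C_o\bar\xi_s=P_s\bar\xi_s-F_s^\top P_{s+1}(\bar\xi_{s+1}-B_o\bar u_s).$$
Substitute both into (8). The sum telescopes to
$$p_t=P_t\bar\xi_t+\sum_{s=t}^T\Big[\Phi_{s,t}^\top C_o^\top S(r_s-\bar z_s)+\Phi_{s+1,t}^\top P_{s+1}B_o\bar u_s\Big].$$
By Lemma B.1, the $s$-th summand is $\mathcal O(\theta^{s-t}\mu^s)$, which proves the first claim. The second follows from (9), because $\Sigma_t^{-1}B_o^\top P_{t+1}\bar\xi_{t+1}=K_t\bar\xi_t+\mathcal O(\mu^t)$. ∎

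### B.3 Proof of Proposition 5.1

(i) The operator $\mathcal H_W$ factors as $U(F^\top)^{W-1}Z$. Here $U$ has block rows $\Sigma^{-1/2}B_o^\top(F^\top)^i$, and $Z$ has block columns $(F^\top)^jC_o^\top S$. The formula follows from $U^\top U=\Gamma$ and $ZZ^\top=Y$. Controllability gives $\Gamma\succ0$, and regularity gives $Y\succ0$.

For the other parts, let $\mathcal C$ be the controllable subspace of $(A,B)$. The Kalman decomposition provides a surjection $\Pi:\mathcal C\to\mathbb R^{n_o}$ with $\Pi B=B_o$, and with $\Pi A=A_o\Pi$ and $SC=C_o\Pi$ on $\mathcal C$.

(ii) Suppose the system is not regular. Then $Fv=\lambda v$ and $SC_ov=0$ for some complex $v\ne0$. The range of $C_o$ lies in that of the symmetric matrix $S$, so $C_ov=0$. The Riccati equation now gives $Pv=\lambda A_o^\top Pv$. Since $Pv\ne0$, we have $\lambda\neq0$, and $1/\lambda$ is an eigenvalue of $A_o$. Thus $\rho(A_o)>1$.

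Next, $C$ is injective on $\mathcal C$. Indeed, let $x\in\mathcal C$ with $Cx=0$, and choose two input sequences of equal length whose final lifted states differ by $x$. They lead to the same state $z$, hence to the same $\psi(z)$, so $x=0$. If $Q_z\succ0$, it follows that $C_o$ is injective. This rules out $C_ov=0$.

(iii) Let $x\in\mathcal C$. The lifted infinite-horizon regulator problem from $x$ and the minimal one from $\Pi x$ assign the same cost to every input sequence. Their unique optimal inputs therefore agree, so $\Pi A_{\mathrm{cl},\infty}=F\Pi$ on the invariant subspace $\mathcal C$. Every eigenvalue of $F$ is thus an eigenvalue of $A_{\mathrm{cl},\infty}$. Finally, $\varrho<(\frac{1+\varrho}2)^2$ for $0\le\varrho<1$. ∎

## Appendix C. Proofs of Section 5

### C.1 Proof of Lemma 5.1

The map $X\mapsto X^{-1/2}$ is Lipschitz on $\{R\preceq X\preceq\Sigma\}$. For $s\ge t+W$, we also have $\|F^{s-t-1}\|\le c\,\delta_W\theta^{s-t-W}$. Together with Lemma B.1, this gives
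$$\|G_{s-t}\|\le c\,\delta_W\theta^{s-t-W},\qquad\|H_{t,s}S-G_{s-t}\|\le c\,\delta_W\theta^{s-t-W}\theta^{T-s},$$
where the second bound is for $s\le T$. Hence $b\le c\,\delta_W$, and
$$\sum_{t=1}^N\|h_t-g_t\|\le c\,\delta_W\Big(\sum_{s\le T}\theta^{T-s}\sum_{t\le s-W}\theta^{s-t-W}+\sum_{t\le N}\sum_{s>T}\theta^{s-t-W}\Big)\le c\,\delta_W .$$
Since $q_t,h_t,g_t\in\mathcal B$, the $t$-th terms of the two losses differ by at most $4b\|h_t-g_t\|$. Summing over $t$ finishes the proof. ∎

### C.2 Proof of Lemma 5.2

We use the matrix form of Arveson's distance formula (Arveson, 1975; Parrott, 1978). For an $N\times N$ block matrix $X$, it states that
$$\min_{\mathcal L\text{ strictly block lower triangular}}\|X-\mathcal L\|=\max_{k\in[N]}\|X_{1:k,\,k:N}\|,$$
where $X_{1:k,\,k:N}$ consists of block rows $1,\dots,k$ and block columns $k,\dots,N$.

The $(k-i,k+j)$ block of $\mathcal G$ is $G_{W+i+j}$. Each such corner of $\mathcal G$ is therefore a submatrix of $\mathcal H_W$ with its block rows reversed. Hence $\|\mathcal G-\mathcal L\|\le\sigma_W$.

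With the zero extension, $g_{1:N}=\mathcal G\,r_{W+1:T}$ and $\|r_{W+1:T}\|^2\le N$. This proves the bound before projection. Projection onto $\mathcal B$ cannot increase the distance to $g_t\in\mathcal B$. ∎

### C.3 Proof of Lemma 5.3

**A general bound.** Let $(\varepsilon_t)_{t\in\mathbb Z}$ be scalar martingale differences of unit variance, and let $(r_t)$ be adapted to the same filtration, with $\|r_t\|\le1$. Suppose that, for some $\kappa>0$ and some square-summable $v=(v_j)_{j\ge0}$,
$$\mathbb E[r_s\varepsilon_t]=\kappa\,v_{s-t}\qquad\text{for }s\ge t. \tag{12}$$
For $s<t$, this expectation is zero. Since $q_t$ is bounded and depends only on $r_{1:t+W-1}$, we also have $\mathbb E[q_t\varepsilon_{t+W+i}]=0$ for $i\ge0$. Consequently,
$$\mathbb E[(g_t-q_t)\varepsilon_{t+W+i}]=\kappa\sum_{j\ge0}G_{W+i+j}v_j=\kappa(\mathcal H_Wv)_i .$$
The $\varepsilon_t$ are orthonormal, so Bessel's inequality gives
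$$\mathbb E\|g_t-q_t\|^2\ge\kappa^2\|\mathcal H_Wv\|^2. \tag{13}$$

**The factor $2/\pi$.** As $\mathcal H_W$ has finite rank, there is a unit vector $v$ with $\|\mathcal H_Wv\|=\sigma_W$. Let the $\varepsilon_t$ be independent standard Gaussians, and set $\eta_s=\sum_{j\ge0}v_j\varepsilon_{s-j}$.

The covariance $\sum_jv_jv_j^\top$ of $\eta_s$ has trace one. Write it as $\sum_lw_le_le_l^\top$, with orthonormal $e_l$ and $w_l>0$. Each $v_j$ lies in the span of the $e_l$. Define
$$r_s=\sum_l\sqrt{w_l}\,\operatorname{sign}(e_l^\top\eta_s)\,e_l .$$
Then $\|r_s\|=1$. For centered jointly Gaussian variables $X$ and $\varepsilon$,
$$\mathbb E[\operatorname{sign}(X)\varepsilon]=\sqrt{2/\pi}\;\mathbb E[X\varepsilon]\big/\sqrt{\mathbb EX^2}.$$
Applying this to $X=e_l^\top\eta_s$ gives (12) with $\kappa=\sqrt{2/\pi}$. Now use (13).

**The special cases.** Let $\lambda$ be the dominant real eigenvalue of $F$, and let $e$ be a unit vector with $\|G_We\|=\|G_W\|$. Let $\omega_t\in\{\pm1\}$ be the stationary Markov chain that keeps its sign with probability $(1+\lambda)/2$. Put
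$$r_t=\omega_te,\qquad\varepsilon_t=(\omega_t-\lambda\omega_{t-1})/\sqrt{1-\lambda^2}.$$
Then (12) holds with $\kappa=1$ and the unit vector $v_j=\sqrt{1-\lambda^2}\,\lambda^je$.

This $v$ attains the norm of $\mathcal H'=[\lambda^{i+j}G_W]_{i,j\ge0}$. Hence $\|\mathcal H_Wv\|\ge\sigma_W-2\|\mathcal H_W-\mathcal H'\|$. If $n_o=1$, then $\mathcal H_W=\mathcal H'$, and (13) gives the factor $1$.

In the second case, sum over antidiagonals and use $F^k-\lambda^kI=\sum_{j<k}\lambda^{k-1-j}F^j(F-\lambda I)$. This gives
$$\|\mathcal H_W-\mathcal H'\|\le\sum_{k\ge1}\|G_{W+k}-\lambda^kG_W\|\le c\,\|(F-\lambda I)F^{W-1}\|.$$
On the generalized eigenspace of $\lambda$, the last matrix is $\mathcal O(W^{m-2}\rho_\star^W)$. On the other generalized eigenspaces, it is exponentially smaller than $\rho_\star^W$. Its norm is therefore $o(\delta_W)$, which is $o(\sigma_W)$ by regularity. ∎

### C.4 Proof of Lemma 5.4

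**Step 1: excitation.** We claim that $\mathcal A_{t,L}=\mathbb R^{n_u}$ implies $\mathcal W_{t,L}=\mathbb R^{Ln_u}$. Let $w=(w_1,\dots,w_L)$ be orthogonal to $\mathcal W_{t,L}$. Then $w$ is orthogonal to $(u_{t-L+1:t-1},u)$ for every $u$. Hence $w_L=0$, and
$$\sum_{i<L}w_i^\top u_{j+i-1}=0\qquad\text{for }1\le j\le t-L+1 .$$
It follows that $(0,w_1,\dots,w_{L-1})$ is also orthogonal to $\mathcal W_{t,L}$. Repeating the argument gives $w_{L-1}=\dots=w_1=0$, which proves the claim.

Thus each exciting input raises the dimension of the span until it is full. For $t\ge L$, this means $\dim\mathcal W_{t,L}=\min\{t-L,Ln_u\}$. In particular, $\mathcal W_{t,2n_x}$ is the whole space for $t\ge t_0$.

**Step 2: recovery of $M$.** Let $t\ge t_0$ and $\chi(\nu)=\det(I-\nu A)$. By the Cayley–Hamilton theorem, $\chi M$ is a polynomial of degree at most $n_x$ with no constant term, and $(\chi d)_s=0$ for $s>n_x$. So (6) is feasible with order $n_x$, and the fitted order satisfies $k\le n_x$.

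The residual $e:=\alpha y-\Theta u$ vanishes at all times $k<s\le t$. It satisfies
$$\chi e=\alpha\chi d+\Delta u,\qquad\Delta:=\chi(\alpha M-\Theta)=\sum_{i=1}^{2n_x}\Delta_i\nu^i .$$
For $2n_x<s\le t$, both $(\chi e)_s$ and $(\alpha\chi d)_s$ vanish. Hence $\sum_i\Delta_iu_{s-i}=0$ for these $s$. By Step 1, the corresponding windows $u_{s-2n_x:s-1}$ span the whole space, so $\Delta=0$. This gives $\alpha M=\Theta$, that is, $\hat M=M$.

**Step 3: recovery of $d$.** Now $e_s=(\alpha d)_s$ for $s\le t$. Since $k+n_x\le t$, we obtain $(\alpha d)_s=0$ for $k<s\le k+n_x$. We also have $(\chi\alpha d)_s=0$ for all $s>k+n_x$. By induction, $(\alpha d)_s=0$ for all $s>k$.

So $d$ and $\hat d$ obey the same recursion of order $k$. They agree for $s\le k$ by (7), and hence everywhere. ∎

### C.5 Proof of Theorem 5.1

Let $q_t$ be the forecast for the true $M$. Let $a_t$ be the action (4) for the true response and the inputs actually applied. The forecast $q_t$ depends only on the targets, so earlier model errors do not affect it. By Lemma 5.4, $\hat a_t=a_t$ for $t\ge t_0$.

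Put $\zeta_t=\xi_t-\bar\xi_t$. Apply Lemma B.2 with the unseen targets set to zero, and use $\|q_t\|\le b\le c$. This gives
$$\|a_t\|\le c(\|\zeta_t\|+D\mu^t).$$
The same bound holds for $u_t$. Indeed, $\|u_t\|\le t_0!+1$ for $t<t_0$, and $\|u_t\|\le\|a_t\|+1$ for $t\ge t_0$. Now $\zeta_1=0$ and $\zeta_{t+1}=A_o\zeta_t+B_o(u_t-\bar u_t)$. Induction therefore yields a constant $\beta\ge2$ such that
$$\|u_t\|+\|a_t\|\le D\beta^t\qquad\text{for all }t\in[T].$$

Let $t_1\ge t_0$ be the least integer such that $t!\ge D\beta^t$ for all $t\ge t_1$. From time $t_1$ on, the projection is inactive and $\|u_t-a_t\|\le2^{-t}$. Hence
$$\Xi:=\sum_{t=1}^T\|u_t-a_t\|\le D\beta^{t_1}+1 .$$
By (3) and $\|q_t-h_t\|\le2b\le c$,
$$\mathrm{Reg}_T=\sum_{t=1}^T\big\|q_t-h_t+\Sigma_t^{1/2}(u_t-a_t)\big\|^2\le\sum_{t=1}^N\|q_t-h_t\|^2+c(\Xi+\Xi^2).$$
For the linear forecaster, the sum on the right is at most $\sigma_W^2N+c$, by Lemmas 5.1 and 5.2. For the minimax forecaster, it is at most $\mathrm{Reg}^\star_{T,W}+1$.

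**Case 1: $\mu\rho_\star<1$.** Choose $\theta$ with $\mu\theta<1$. Then $D$, $t_1$ and $\Xi$ are bounded by constants, and the claim follows.

**Case 2: $\mu\rho_\star\ge1$.** Here $D\le(T+1)(\mu\theta)^T$. Since $(\log t!)/t\to\infty$, we have $t_1=o(T)$. The additive term is therefore at most $(\mu\theta)^{2T}e^{o(T)}$, uniformly in $W$ and $\mathbf r$. The algorithm does not depend on $\theta$, so we may let $\theta\downarrow\rho_\star$. ∎

### C.6 Proof of Theorem 5.3

Take $\mu=1$, so that $D=\mathcal O(1)$. The terms with $t>N$ in Lemma 3.1 vanish. Fix $t\le N$ and let $\tau=t+W-1$. The MPC action is the optimal action for the horizon $\tau$. We mark quantities for that horizon with a superscript $\tau$.

**Bounded states.** Put $\zeta_t=\xi_t-\bar\xi_t$. Lemma B.2 for the horizon $\tau$ gives
$$\zeta_{t+1}=(A_o-B_oK^{(W)})\zeta_t+\mathcal O(1).$$
By Lemma B.1, $A_o-B_oK^{(W)}\to F$ as $W\to\infty$. For all large $W$, these matrices therefore contract one fixed norm by a common factor. Only finitely many other values of $W$ remain, and we consider only those for which the matrix is stable. Thus $\zeta_t=\mathcal O(1)$ uniformly in $W$.

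Let $(\xi_s^*)_{s\ge t}$ be the optimal continuation from $\xi_t$ for the full horizon $T$, and put $\zeta_s^*=\xi_s^*-\bar\xi_s$. Lemma B.2 gives $\zeta_{s+1}^*=F_s\zeta_s^*+\mathcal O(1)$, so $\zeta_s^*=\mathcal O(1)$ by Lemma B.1. Applying Lemma B.2 once more,
$$w:=P_{\tau+1}\xi_{\tau+1}^*-p_{\tau+1}=\mathcal O(1).$$

**Control deviation.** The first $W$ inputs of this continuation minimize the $W$-stage cost plus $V_{\tau+1}(\xi_{\tau+1})$. The gradient of $V_{\tau+1}$ at $\xi^*_{\tau+1}$ is $2w$. By the first-order conditions, the same inputs uniquely minimize the $W$-stage cost plus $2w^\top\xi_{\tau+1}$.

This is the MPC problem with the terminal value $p_{\tau+1}^\tau=-w$ in place of zero. The recursion of Appendix A then gives
$$u_t^{\rm MPC}-\pi_t^*(\xi_t)=(\Sigma_t^\tau)^{-1}B_o^\top(\Phi^\tau_{\tau+1,t+1})^\top w .$$
By Lemma B.1, this has norm at most $c\|F^{W-1}\|=c\,\delta_W$. Summing the squares in Lemma 3.1 completes the proof. ∎

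### C.7 Proof of Proposition 5.2

Both systems have $A_o=0.9$, $B_o=1$ and $C_o=(0,1)^\top$. Since $P_t\le P$, we have $F_t=0.9/(1+P_{t+1})\ge\rho_\star$ and $\Sigma_1\le\Sigma$.

For $s\ge2$, the second coordinate of $d_s$ is $\pm\sum_{j=1}^{s-1}0.9^{\,s-1-j}\mu^{j-1}$. Its modulus is at least $\mu^{s-2}$. Therefore
$$\sum_{s=2}^TH_{1,s}d_s=\pm X,\qquad X\ge\Sigma^{-1/2}\sum_{j=0}^{T-2}(\mu\rho_\star)^j .$$
Keeping only the term $t=1$ in Lemma 3.1 gives $\mathrm{Reg}_T\ge(\Sigma_1^{1/2}u_1\pm X)^2$. The law of $u_1$ is the same for both signs, so the two expected regrets average to at least $X^2$. ∎
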